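\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\bS}{\overline S}
\newcommand{\bZ}{\overline Z}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Size of Fractional Scale-Space Trees, and the Signals Whose Trees Are Those of a Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luxemburg and Damelin attach to a one-dimensional signal a tree of zero-crossing contours for each fractional derivative of the Gaussian, of order $p$ and phase $\theta$. We count the nodes of these trees. For every nonzero real signal in $L_2(\RR)$, and every nonzero finite real measure, the number of nodes, averaged over $\theta$ and diminished by $p+1$, has a finite or infinite limit as $p\to\infty$. We compute this limit from the analytic continuation of the Fourier transform. Among finite real measures of mass one, the signals whose trees agree with those of a Gaussian for all the kernels are exactly Thorin's extended generalized gamma convolutions, and the even kernels alone decide this. We also construct densities whose ordinary derivatives give the same trees as a Gaussian, while the number of closed contours for the even kernels of large order follows any prescribed step function of the order modulo $2$, away from its jumps.
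\end{abstract}

\section{Introduction}
Scale-space filtering describes a waveform by the contours along which its smoothed versions change sign, and condenses these contours into a tree \cite{W,BW}. Luxemburg and Damelin \cite{LD} found all the kernels for this construction that are integrable, scale invariant and strongly causal. They are fractional derivatives of the Gaussian and, up to normalization, depend on an order $p\ge0$ and a phase $\theta$. Each gives a topological tree $TT_{p,\theta}(f)$ with one node for each contour. The family was enlarged in order to separate signals which the Gaussian and its ordinary derivatives confuse, and \cite{LD} supports this gain by experiments. It leaves open what the new trees measure, and which signals they still confuse. We obtain the following answers.

\medskip
\noindent (I) Let $f\ne0$ be real, and either square integrable or a finite measure. Let $\tau_p(f)$ be the number of nodes of $TT_{p,\theta}(f)$ averaged over $\theta$, with touching contours counted separately. Our main result, Theorem~\ref{main}, is that
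\[
\lim_{p\to\infty}\bigl(\tau_p(f)-p-1\bigr)=\gamma(f)+d(f).
\]
Here $\gamma(f)$ is the order of vanishing of $\hat f$ at the origin. The \emph{defect} $d(f)$ is defined in Section 3 by continuing $\hat f$ to a half-plane. In regular cases it is the number of zeros of the continuation plus $1/\pi$ times the total decrease of its argument along the boundary. When the defect is infinite, so is the limit. When it is finite, it bounds the mean number of closed contours at every order.

\smallskip
\noindent (II) A finite real measure of mass one has the trees of a Gaussian for the whole family if and only if it is an extended generalized gamma convolution (Theorem~\ref{thorin}). It is enough to compare the numbers of nodes for the even kernels. Thus no kernel of the family separates a Gaussian from a stable, gamma, Student or lognormal density by its zero-crossing tree.

\smallskip
\noindent (III) At one fixed order $p$, a finite real measure of mass one has the least possible value of $\tau_p$ if and only if it is the law of the mean of a Dirichlet process of total mass $p+1$ (Theorem~\ref{dir}). For probability measures of compact support this gives a sharp bound on the order at which extra contours must appear.

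\smallskip
\noindent (IV) Different fractional orders carry independent information. For the even kernels of order $p+2n$ with $n$ large, the number of closed contours can follow any prescribed step function of $p\in(0,2)$, away from its jumps, while all ordinary derivatives give the trees of a Gaussian (Theorem~\ref{indep}).

\medskip
The \emph{positions} of the zero crossings determine a signal under suitable hypotheses \cite{YP,AK}, but a tree forgets these positions. The closest earlier work concerns bell-shaped functions, whose $n$th derivative changes sign exactly $n$ times for every integer $n$. Kwa\'snicki \cite{K} found a large class of them, containing the extended generalized gamma convolutions, and Kwa\'snicki and Simon \cite{KS} proved that there are no others. In the present language they settle the case of nonnegative signals, ordinary derivatives and no closed contour. Theorem~\ref{main} has none of these three restrictions.

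We borrow three ideas from that work. From \cite{KS} we take the use of Post's inversion formula together with compactness, and Hirschman's device \cite{H} of multiplying a function by the polynomial that vanishes at its sign changes. From \cite{K} we take the treatment of a function as a pair of Laplace transforms on the two half-lines. The step which makes the count exact is the average over the phase. It turns the number of zero crossings into the variation of an argument, and this variation passes to the limit in Post's formula.

\section{Conditions on Signals and the Size of a Tree}
A signal $f$ is \emph{admissible} if it is real and nonzero, and is either in $L_2(\RR)$ or a finite measure. Write $\hat f(\omega)=\int e^{-i\omega x}f(dx)$ and $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and let $\HH$ be the upper half-plane. Throughout, $q=p+1$. For $p\ge0$ put
\begin{equation}\label{W}
W_p(z,t)=\int_0^\infty\omega^pe^{-t\omega^2+i\omega z}\hat f(\omega)\,d\omega,
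\qquad \phi_{p,\theta}(x,t)=\re\bigl(e^{-i\theta}W_p(x,t)\bigr).
\end{equation}
For $t>0$ the function $W_p$ is entire in $z$, is not identically zero, and is bounded on $\overline\HH$. It solves the heat equation, and it tends to zero as $x\to\pm\infty$ together with its derivatives. For $z\in\HH$ we also allow $t=0$.

For the unit impulse $f=\delta$ we write $K_p$ instead of $W_p$, and allow $p>-1$. With $t=1/(2\rho^2)$, the real and imaginary parts of $K_p$ are constant multiples of the kernels $g^e_p(x,\rho)$ and $g^o_p(x,\rho)$ of \cite{LD}. So the functions $\phi_{p,\theta}$ are the convolutions of $f$ with the kernels of the maximal family, and $\theta=0$ gives the even ones. (The kernels with $p=0$ that are not even fail to be integrable, but including them does no harm.)

Let $S(u)$ be the number of sign changes of a real function $u$. A bar denotes the mean over $\theta\in[0,\pi)$, and for complex $W$ we let $\bS(W)$ be the mean of $S(\re e^{-i\theta}W)$. We use three classical facts; see \cite{Ka}.

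\smallskip
\noindent (S1) $S(G_t*u)\le S(u)$ for bounded or integrable $u$. Also, on an interval of absolute convergence, $\int e^{xs}h(s)\,ds$ has at most $S(h)$ sign changes.

\noindent (S2) If $u\not\equiv0$ is smooth and tends to $0$ at $\pm\infty$, then $S(u')\ge S(u)+1$.

\noindent (S3) If $u_n\to u$ pointwise, then $S(u)\le\liminf S(u_n)$. By Fatou's lemma the same holds for $\bS$.

\smallskip
By (S1), $S(\phi_{p,\theta}(\cdot,t))$ does not increase with $t$. Call its limits as $t\to0$ and $t\to\infty$ respectively $Z^0_{p,\theta}$ and $Z^\infty_{p,\theta}$.

Suppose that $0$ is a regular value of $\phi=\phi_{p,\theta}$. At a zero where $\phi_x=0$ we have $\phi_t=\phi_{xx}\neq0$, so $t$ has a strict local maximum along the contour. Suppose also that the zero set is bounded in each strip $t_1\le t\le t_2$ with $t_1>0$. Lemma~\ref{coarse} shows that this holds for almost every $\theta$ when $\bZ^0_p<\infty$. Then each contour is either \emph{open}, running from $t=0$ to $t=\infty$, or a closed \emph{arch} with both ends at $t=0$. There are $Z^\infty$ open contours and $\frac12(Z^0-Z^\infty)$ arches. The number of nodes of the tree, apart from the root, is therefore
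\begin{equation}\label{size}
|TT_{p,\theta}(f)|=\tfrac12\bigl(Z^0_{p,\theta}+Z^\infty_{p,\theta}\bigr).
\end{equation}
We take these formulas as definitions in all cases, so that contours which touch are counted separately. The mean of \eqref{size} is denoted by $\tau_p(f)$.

\section{Review of Pick Functions, and Some Consequences}
A \emph{Pick function} is a holomorphic $P$ on $\HH$ with $\im P\ge0$. Equivalently,
\begin{equation}\label{pick}
P(\zeta)=b+2a\zeta+\int\Bigl(\frac1{s-\zeta}-\frac s{1+s^2}\Bigr)U(ds),
\end{equation}
with $b$ real, $a\ge0$, $U\ge0$ and $\int(1+s^2)^{-1}U(ds)<\infty$. Note that $\omega\im P(i\omega)$ is nondecreasing in $\omega>0$, and that $\omega P(i\omega)\to iU(\{0\})$ as $\omega\to0$.

Let $F\not\equiv0$ be holomorphic on $\HH$. A \emph{decomposition} of $F$ is an identity
\begin{equation}\label{dec}
\frac{F'(\zeta)}{F(\zeta)}=\frac\gamma\zeta+P(\zeta)+\frac{Q'(\zeta)}{Q(\zeta)}+\int\frac{V(ds)}{\zeta-s},
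\end{equation}
where $\gamma$ is real, $P$ is a Pick function, $Q\not\equiv0$ is a polynomial nonnegative on $\RR$, and $V$ is a positive measure on $\RR$ of finite mass $|V|$. Its \emph{weight} is $\gamma+\deg Q+2|V|$. It is \emph{reduced} if $Q(0)\ne0$ and neither $U$ nor $V$ has an atom at $0$. Moving such terms into $\gamma/\zeta$ reduces any decomposition without increasing its weight. In a reduced decomposition $\gamma$ is the limit of $\zeta F'/F$ as $\zeta=i\omega\to0$. Hence it depends only on $F$, and $|F(i\omega)|=\omega^{\gamma+o(1)}$.

Now let $f$ be admissible. Suppose that $\hat f(\omega)=F(i\omega)$ for almost all $\omega>0$, where $F$ has a decomposition. We then write $\gamma(f)$ for the reduced value of $\gamma$, and define the \emph{defect}
\[
d(f)=\inf\bigl\{\tfrac12\deg Q+|V| : \text{reduced decompositions of }F\bigr\}.
\]
If there is no such $F$, we put $d(f)=\infty$. Since $\hat f$ is locally square integrable, $\gamma(f)\ge-\frac12$. For a finite measure of nonzero mass, $\gamma(f)=0$.

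\medskip
\noindent\textbf{Remark}: Suppose that $d(f)<\infty$, that $F$ has $N$ zeros in $\HH$, and that $F$ continues analytically and without zeros across $\RR\setminus\{0\}$. Stieltjes inversion in \eqref{dec} then gives
\[
d(f)=N+\frac1\pi\int\Bigl(\frac d{ds}\arg F(s)\Bigr)^-ds .
\]

\begin{lemma}\label{compact}
Let $F_n$ have decompositions in which $\gamma_n$, $\deg Q_n$ and $|V_n|$ are bounded. Suppose that $F_n(i\omega)$ has a finite limit for almost every $\omega>0$, and that this limit is nonzero on a set of positive measure. Then a subsequence converges locally uniformly on $\HH$ to a function with a decomposition whose weight is at most the lower limit of the weights.
\end{lemma}
\begin{proof}
We pass to subsequences freely, and first arrange that the weights converge to their lower limit. Normalize $Q_n$ so that the largest modulus of a coefficient is $1$, and put
\[
B_n(\zeta)=\zeta^{\gamma_n}Q_n(\zeta)\exp\int\log\frac{\zeta-s}{i-s}\,V_n(ds).
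\]
The integrand is continuous on $\RR\cup\{\infty\}$ and vanishes at $s=\infty$. So $B_n$ converges to a function $B\not\equiv0$ of the same form, whose weight is at most the limiting weight.

The function $T_n=F_n/B_n$ satisfies $T_n'/T_n=P_n$, and $T_n(i\omega)$ has a finite nonzero limit on a set $A$ of positive measure. For $\omega_1<\omega_2$ in $A$, the quantity
\[
\int_{\omega_1}^{\omega_2}\im P_n(i\omega)\,d\omega=\log|T_n(i\omega_1)/T_n(i\omega_2)|
\]
is bounded. By Harnack's inequality we may assume that $P_n-c_n$ converges locally uniformly, where $c_n=\re P_n(i)$. Then $e^{ic_n(\omega-\omega_1)}$ converges for $\omega\in A$, and the Riemann--Lebesgue lemma shows that $c_n$ is bounded. Hence $P_n$ tends to a Pick function and $T_n$ tends to a zero-free function.
\end{proof}

Taking $F_n=F$ shows that the infimum defining $d(f)$ is attained whenever it is finite.

\emph{Thorin's class} of extended generalized gamma convolutions \cite{T}, \cite[Chapter 7]{B} is the weak closure of the laws of linear combinations of independent gamma variables. Its members are exactly the probability measures with $\hat f(\omega)=F(i\omega)$, where
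\begin{equation}\label{eggc}
F(\zeta)=\exp\Bigl(b\zeta+a\zeta^2-\int\Bigl[\log\Bigl(1-\frac\zeta s\Bigr)+\frac{\zeta s}{1+s^2}\Bigr]U(ds)\Bigr),
\end{equation}
with $b$ real, $a\ge0$, $U\ge0$ and $\int\log(1+s^{-2})U(ds)<\infty$. Every such choice of $b,a,U$ occurs.

\begin{lemma}\label{zero}
A finite real measure $f$ of mass one is in Thorin's class if and only if $d(f)=0$.
\end{lemma}
\begin{proof}
The logarithmic derivative of \eqref{eggc} is \eqref{pick}. Conversely, if $d(f)=0$, then $F'/F$ has the form \eqref{pick}. Integrating from $0$ to $i$ gives $a+\frac12\int\log(1+s^{-2})U(ds)=-\log|F(i)|<\infty$, and \eqref{eggc} follows.
\end{proof}

The next lemma is a half-plane relative of Paatero's representation of maps with bounded boundary rotation.

\begin{lemma}\label{factor}
Let $W\not\equiv0$ be entire and bounded on $\overline\HH$, with $\bS(W)<\infty$. On $\RR$ write $W=re^{i\psi}$ with $r$ and $\psi$ real and analytic. Then $\nu=\pi^{-1}\psi'\,dx$ is a finite signed measure. With $\psi_\pm=\psi(\pm\infty)$, there is a real polynomial $R$ such that
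\begin{equation}\label{fac}
W(z)=e^{i\psi_+}R(z)\exp\Bigl(-\int\log\frac{z-s}{|i-s|}\,\nu(ds)\Bigr),\qquad z\in\HH .
\end{equation}
Put $k=S(R)$ and $\beta=\nu(\RR)-\deg R$. Then
\begin{equation}\label{count}
\bS(W)=\beta+\deg R+k+2\nu^-(\RR).
\end{equation}
As $y\to\infty$, we have $|W(iy)|=y^{-\beta+o(1)}$, and $\arg W(iy)\to\psi_+-\pi\beta/2$ modulo $\pi$.
\end{lemma}
\begin{proof}
For all but countably many $\theta$, the sign changes of $r\cos(\psi-\theta)$ are those of $r$ together with the points where $\psi\in\theta+\frac\pi2+\pi\ZZ$. Banach's indicatrix formula gives $\bS(W)=S(r)+|\nu|(\RR)$, so $\nu$ is finite.

Call the exponential in \eqref{fac} $E$. Since $\nu$ has a smooth density, $E$ is continuous and zero-free on $\overline\HH$, and $\arg E=\psi-\psi_+$ on $\RR$. Hence $R=e^{-i\psi_+}W/E$ is real on $\RR$, with the sign of $r$, and extends to an entire function by reflection. From the formula for $E$,
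\[
\log|R(z)|\le C\log(2+|z|)+C\log^+(1/|\im z|).
\]
Averaging over unit discs removes the last term, so $R$ is a polynomial. Now \eqref{count} follows from $|\nu|=\nu+2\nu^-$. The two limits follow from \eqref{fac} by dominated convergence.
\end{proof}

We call $\beta$ the \emph{exponent} of $W$. For $W=W_p(\cdot,t)$, formula \eqref{W} gives $|W(iy)|\le Cy^{-p-1/2}$ for $y\ge1$, so that $\beta\ge q-\frac12$.

\begin{lemma}\label{kernel}
For $\beta>0$, the function $K=K_{\beta-1}(\cdot,1)$ has no real zero. Its argument has a positive derivative and runs from $-\pi\beta/2$ to $\pi\beta/2$.
\end{lemma}
\begin{proof}
Integration by parts gives $2K''+xK'+\beta K=0$. Hence $\im(\overline KK')=ce^{-x^2/4}$, and $c>0$ by evaluation at $0$. Next, $K(x+i\epsilon)$ is the convolution of $G_1$ with $\Gamma(\beta)(\epsilon-ix)^{-\beta}$, so (S1) and (S3) give $\bS(K)\le\beta$. The exponent of $K$ is $\beta$, so equality holds by \eqref{count}. Finally, $K(0)>0$ and $K(-x)=\overline{K(x)}$.
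\end{proof}

Thus the kernel of order $p$ and phase $\theta$ has
\[
n_{p,\theta}=\#\Bigl(\bigl(\theta+\tfrac\pi2+\pi\ZZ\bigr)\cap\bigl(-\tfrac{\pi q}2,\tfrac{\pi q}2\bigr)\Bigr)
\]
zeros. The mean of $n_{p,\theta}$ is $q$, and $n_{p,0}=2\lceil p/2\rceil$.

\begin{lemma}\label{coarse}
Suppose that $W=W_p(\cdot,t_0)$ has $\bS(W)<\infty$, and that $\cos(\psi_\pm-\theta)\ne0$. Then the zero set of $\phi_{p,\theta}$ is bounded in each strip $t_1\le t\le t_2$ with $t_1>t_0$. Moreover, $Z^\infty_{p,\theta}$ is the number of points of $\theta+\frac\pi2+\pi\ZZ$ in $(\psi_+-\pi\beta,\psi_+)$. In particular, $\bZ^\infty_p=\beta$.
\end{lemma}
\begin{proof}
By \eqref{fac}, $L=W'/W=R'/R+\int(s-z)^{-1}\nu(ds)$. Let $h$ exceed the moduli of the zeros of $R$. By \eqref{W} and Fubini's theorem,
\begin{equation}\label{ratio}
\frac{W_p(x,t_0+t)}{W(x+ih)}=\int G_t(s+ih)\exp\Bigl(\int_0^sL(x+u+ih)\,du\Bigr)ds .
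\end{equation}
As $x\to\pm\infty$, we have $L(x+ih)\to0$, and $\arg W(x+ih)\to\psi_\pm$ modulo $\pi$. So \eqref{ratio} tends to $1$, locally uniformly in $t>0$. This proves the first assertion.

Now take $t=h^2$ and $x=h\xi$, and let $h\to\infty$. Since $\nu$ is finite, uniformly for $\im w\ge\frac12$ we have
\[
hL(hw)+\beta/w\to0,\qquad \arg W(hw)+\beta\arg w\to\psi_+\pmod\pi .
\]
Hence \eqref{ratio} converges, uniformly for $|\im\xi|\le\frac12$, to
\[
(\xi+i)^\beta\int G_1(s+i)(\xi+s+i)^{-\beta}ds=\frac{e^{-i\pi\beta/2}}{\Gamma(\beta)}(\xi+i)^\beta K_{\beta-1}(\xi,1).
\]
This limit has no real zero and tends to $1$ at $\pm\infty$. Therefore, modulo $\pi$,
\[
\arg W_p(h\xi,t_0+h^2)\to\psi_+-\pi\beta/2+\arg K_{\beta-1}(\xi,1)
\]
uniformly on $\RR$, and the derivatives converge locally uniformly. Lemma~\ref{kernel} finishes the proof, because $\psi_+-\pi\beta\equiv\psi_-\pmod\pi$.
\end{proof}

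\section{The Counting Formula}
\begin{theorem}\label{main}
Let $f$ be admissible.
\begin{itemize}
\item[(i)] If $d(f)<\infty$, then at every order $p\ge0$ the mean number of open contours is $p+1+\gamma(f)$, and the mean number of arches is at most $d(f)$.
\item[(ii)] If $d(f)<\infty$, the mean number of arches tends to $d(f)$ as $p\to\infty$. Consequently
\[
\lim_{p\to\infty}\bigl(\tau_p(f)-p-1\bigr)=\gamma(f)+d(f).
\]
\item[(iii)] If $d(f)=\infty$, then $\tau_p(f)-p-1\to\infty$.
\end{itemize}
\end{theorem}

The proof rests on two inequalities in opposite directions.

\begin{lemma}\label{upper}
Let $f$ be admissible, and let $F$ have a reduced decomposition \eqref{dec}. Then for $p\ge0$ and $t>0$,
\begin{equation}\label{up}
\bS(W_p(\cdot,t))\le q+\gamma+\deg Q+2|V|,
\end{equation}
and the exponent of $W_p(\cdot,t)$ is $q+\gamma$.
\end{lemma}
\begin{proof}
\emph{Step 1.} We first prove \eqref{up} with $\hat f(\omega)$ replaced in \eqref{W} by the values at $i\omega$ of a model function
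\[
M(\zeta)=c\,\zeta^\gamma Q(\zeta)\prod_j(\zeta-s_j)^{-u_j}\prod_l(\zeta-s_l')^{v_l}.
\]
Here the products are finite, $c\ne0$ is complex, $u_j,v_l>0$, and $s_j,s_l'$ lie in the open lower half-plane. Put $u=\sum u_j$ and $v=\sum v_l$. We assume that $v\le|V|$, and that for some integer $n\ge1$
\begin{equation}\label{kappa}
\kappa=q+n+\gamma+\deg Q+v-u\in(0,1).
\end{equation}
The function $H(\zeta)=\zeta^{p+n}M(\zeta)$ is continuous on $\overline\HH$. It is $O(|\zeta|^{1/2})$ at $0$, and $H(\zeta)\sim c'\zeta^{\kappa-1}$ at infinity for some $c'\ne0$. Define
\[
w(x)=\int_0^\infty H(s)e^{xs}ds\quad(x<0),\qquad w(x)=-\int_{-\infty}^0H(s)e^{xs}ds\quad(x>0).
\]
Then $\int|w|\le\int|H(s)/s|\,ds<\infty$. By Cauchy's formula,
\[
\hat w(\omega)=\int_\RR\frac{H(s)}{s-i\omega}\,ds
\]
equals $2\pi iH(i\omega)$ for $\omega>0$ and vanishes for $\omega<0$. Hence $G_t*w=i^q\,\partial_x^nW_p(\cdot,t)$.

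The argument of each factor $\zeta-s_j$ or $\zeta-s_l'$ varies by $\pi$ along $\RR$, and $Q\ge0$ there. By (S1), the mean number of sign changes of $w$ on the two open half-lines together is at most $u+v$. At the origin,
\[
w(x)\sim c'\Gamma(\kappa)|x|^{-\kappa}\quad(x\uparrow0),\qquad w(x)\sim c'e^{i\pi\kappa}\Gamma(\kappa)x^{-\kappa}\quad(x\downarrow0),
\]
so a further sign change occurs for a fraction $\kappa$ of the phases. By (S1) and (S2),
\[
\bS(W_p(\cdot,t))\le u+v+\kappa-n=q+\gamma+\deg Q+2v .
\]

\emph{Step 2.} By \eqref{pick}, $P$ is a locally uniform limit of finite sums $P_m=\sum u_j/(s_j-\zeta)$. Indeed, as $\rho\to\infty$, the constants $\pm1$ are the limits of $\rho/(\pm\rho-\zeta)$, and $2\zeta$ is the limit of $\rho^2/(\rho-\zeta)+\rho^2/(-\rho-\zeta)$. The poles can then be moved slightly downward. Similarly, the last term of \eqref{dec} is a limit of sums $\sum v_l/(\zeta-s_l')$ with $v\le|V|$. By adding to $P_m$ one term with a very distant pole we can arrange \eqref{kappa}. With suitable constants $c$, we obtain model functions $M_m\to F$ locally uniformly on $\HH$.

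To dominate them, write $M_m=\zeta^\gamma QN_m$. Then
\begin{equation}\label{dom}
-\omega\im P_m(i\omega)\le\omega\frac d{d\omega}\log|N_m(i\omega)|\le|V| .
\end{equation}
Since the decomposition is reduced, we can choose $\eta>0$ with $\eta\im P(i\eta)<\frac14$. By monotonicity, the left side of \eqref{dom} exceeds $-\frac14$ on $(0,\eta]$ for all large $m$. Therefore $|M_m(i\omega)|\le C(\omega^{\gamma-1/4}+\omega^C)$ for all $\omega>0$. As $p+\gamma-\frac14>-1$, we may pass to the limit in \eqref{W}, and (S3) gives \eqref{up}.

\emph{Step 3.} We have $\zeta F'/F\to\gamma$ as $\zeta=i\omega\to0$, so $F(i\omega/y)/F(i/y)\to\omega^\gamma$ as $y\to\infty$. The estimate \eqref{dom} holds for $F$ as well, and bounds this ratio by $C(\omega^{\gamma-1/4}+\omega^C)$ for large $y$. Substituting $\omega/y$ for $\omega$ in \eqref{W} gives $W_p(iy,t)\sim\Gamma(q+\gamma)y^{-q}F(i/y)$. So the exponent is $q+\gamma$.
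\end{proof}

For the opposite inequality we use Post's inversion formula. Put
\begin{equation}\label{post}
F_{p,t}(\zeta)=\frac{(-iz)^q}{\Gamma(q)}W_p(z,t),\qquad z=-\frac q\zeta,\quad \zeta\in\HH .
\end{equation}
If $Y$ is a gamma variable with shape $q$ and mean $1$, then
\[
F_{p,t}(i\omega)=\EE\bigl[\hat f(\omega Y)e^{-t\omega^2Y^2}\bigr].
\]
Let $p\to\infty$ and $t\to0$. For a finite measure, this expectation tends to $\hat f(\omega)$ pointwise. For $f\in L_2$ it tends to $\hat f$ in $L_2(0,\infty)$, by Minkowski's inequality, the continuity of dilations, and the boundedness of $\EE Y^{-1}$.

\begin{lemma}\label{lower}
Let $f$ be admissible, and suppose that $\Lambda=\liminf_{p\to\infty}(\bZ^0_p-q)<\infty$. Then $d(f)<\infty$ and $\gamma(f)+2d(f)\le\Lambda$.
\end{lemma}
\begin{proof}
Take an order with $\bZ^0_p<\infty$ and apply Lemma~\ref{factor} to $W_p(\cdot,t)$. For $z=-q/\zeta$ and $a\neq0$ we have
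\[
\frac d{d\zeta}\log(z-a)=-\frac1\zeta+\frac1{\zeta+q/a},
\]
and for $a=0$ the last term is absent. So \eqref{fac} and \eqref{post} give
\[
\frac{F_{p,t}'}{F_{p,t}}=\frac{\beta-q}\zeta+\sum_{R(a)=0,\ a\ne0}\frac1{\zeta+q/a}-\int\frac{\nu(ds)}{\zeta+q/s},
\]
where roots are repeated according to multiplicity. The contribution of $\nu^+$ is a Pick function. Assign to $V$ the contribution of $\nu^-$ and one copy of each nonzero real root of odd multiplicity. The remaining roots define $Q$. By \eqref{count}, this decomposition has weight at most
\[
\beta-q+(\deg R-k)+2\bigl(k+\nu^-(\RR)\bigr)=\bS(W_p(\cdot,t))-q\le\bZ^0_p-q .
\]
Since $\beta-q\ge-\frac12$, a bound for the weight bounds each of its three terms. Now let $p\to\infty$ along a sequence realizing $\Lambda$, let $t\to0$, and pass to a subsequence along which $F_{p,t}(i\omega)\to\hat f(\omega)$ almost everywhere. Apply Lemma~\ref{compact}, and reduce the resulting decomposition.
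\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $d(f)<\infty$. Lemmas \ref{upper} and \ref{coarse} give
\[
\bZ^\infty_p=q+\gamma(f),\qquad \bZ^0_p\le q+\gamma(f)+2d(f).
\]
This is (i). By Lemma~\ref{lower}, $\bZ^0_p-q$ then tends to $\gamma(f)+2d(f)$, which gives (ii). If $d(f)=\infty$, Lemma~\ref{lower} gives $\bZ^0_p-q\to\infty$. Whenever $\bZ^0_p$ is finite, Lemma~\ref{coarse} gives $\bZ^\infty_p\ge q-\frac12$. This proves (iii).
\end{proof}

\section{Signals with the Trees of a Gaussian}
In this section $f$ is a finite real measure of mass one. It is not assumed to be positive. Dominated convergence in \eqref{W} gives
\[
y^qW_p(iy,t)\to\Gamma(q)\quad(y\to\infty),\qquad t^{q/2}W_p(x\sqrt t,t)\to K_p(x,1)\quad(t\to\infty).
\]
By the first limit, whenever Lemma~\ref{factor} applies to $W_p(\cdot,t)$ we have
\begin{equation}\label{ends}
\beta=q,\qquad\psi_+\equiv\pi q/2\pmod\pi .
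\end{equation}
By the second limit and (S3),
\begin{equation}\label{least}
Z^0_{p,\theta}\ge Z^\infty_{p,\theta}\ge n_{p,\theta},\qquad\text{and hence}\qquad\tau_p(f)\ge p+1 .
\end{equation}
For a Gaussian signal these are equalities.

\begin{theorem}\label{thorin}
Let $f$ be a finite real measure of mass one, and let $\mathcal P$ be a dense subset of $(0,2)$. The following are equivalent.
\begin{itemize}
\item[(i)] $f$ is an extended generalized gamma convolution.
\item[(ii)] For all $p\ge0$, $\theta$ and $t>0$, the function $\phi_{p,\theta}(\cdot,t)$ has exactly $n_{p,\theta}$ zeros, all simple. Thus there is no arch, and every tree $TT_{p,\theta}(f)$ is that of a Gaussian.
\item[(iii)] $\liminf_{p\to\infty}(\tau_p(f)-p-1)=0$.
\item[(iv)] $|TT_{p,0}(f)|=2\lceil p/2\rceil$ for all $p=p_0+2n$ with $p_0\in\mathcal P$ and $n=0,1,\dots$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (i). Lemmas \ref{zero} and \ref{upper} give $\bS(W_p(\cdot,t))\le q$. By \eqref{count} and \eqref{ends}, $R$ is constant and $\nu\ge0$. So $W_p$ has no zero for real $x$ and $t>0$, and its argument $\psi$ increases in $x$ from $-\pi q/2$ to $\pi q/2$, up to a multiple of $\pi$. The heat equation gives
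\[
\psi_t=\psi_{xx}+2(\log|W_p|)_x\,\psi_x .
\]
Hence $\psi_x\ge0$ solves a linear parabolic equation, and $\psi_x>0$ by the strong maximum principle. This proves (ii). Clearly (ii) implies (iii) and (iv). By Theorem~\ref{main} and Lemma~\ref{zero}, (iii) implies (i).

It remains to show that (iv) implies (i). Fix $p_0\in\mathcal P$, and put $p=p_0+2n$, $k=2n+2$ and $\lambda=k-q=1-p_0\in(-1,1)$. By \eqref{least}, the real part of $W=W_p(\cdot,t)$ changes sign at exactly $k$ points $x_1,\dots,x_k$. Choose the sign of $\Pi(z)=\pm\prod(z-x_j)$ so that $\re(\Pi W)\ge0$ on $\RR$.

We claim that this inequality holds throughout $\HH$. For $\epsilon>0$, consider the harmonic function $-\re(\Pi W)-\epsilon\im z$. It has polynomial growth and is nonpositive on $\RR$. Since $|W(z)|\le C(\im z)^{-q}$ and $\lambda<1$, it is bounded above in every sector $\eta\le\arg z\le\pi-\eta$. For small $\eta$, the Phragm\'en--Lindel\"of principle bounds it above in the two remaining sectors too. It is therefore nonpositive on $\HH$, and the claim follows on letting $\epsilon\to0$.

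Since $k$ is even, $\Pi(z)=\pm(-iz)^k\prod(1+x_j\zeta/q)$ for $z=-q/\zeta$. Taking $t=1/(n+1)$ in \eqref{post}, we obtain
\[
F_{p,t}(\zeta)=(-i\zeta)^\lambda h_n(\zeta)/E_n(\zeta),
\]
where $\re h_n\ge0$, $|h_n(i)|=1$, and $E_n$ is a real polynomial with only real zeros. Along a subsequence, $h_n$ tends to a zero-free function $h$ with $\re h\ge0$. The logarithmic derivative of $1/E_n$ is a Pick function, and $1/E_n$ converges on the positive imaginary axis. By Lemma~\ref{compact} and Hurwitz's theorem, a further subsequence of $E_n$ converges locally uniformly on $\HH$ to a zero-free function. As $|E_n(x+iy)|$ increases with $|y|$, it converges on the whole plane to a real entire function $E$ with only real zeros. We have shown that $\hat f(\omega)=F(i\omega)$, where
\begin{equation}\label{hE}
F(\zeta)=(-i\zeta)^\lambda h(\zeta)/E(\zeta).
\end{equation}

The function $F$ does not depend on $p_0$, and it has no zero in $\HH$. Fix a branch of $\arg F$. The function $-\arg E$ is nondecreasing along horizontal lines and has boundary values in $\pi\ZZ$, while $|\arg h|\le\pi/2$. So $\arg F$ has boundary values $A(s)$ almost everywhere, and for $s>0$
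\[
\bigl|A(s)+\pi\lambda/2-\pi j(s)\bigr|\le\pi/2,
\]
with $j$ nondecreasing and integer valued. Consequently, if $0<s_1<s_2$ lie outside a null set, no point $\ell$ of $\pi p_0/2+\pi\ZZ$ satisfies $A(s_2)<\ell<A(s_1)$. The same holds for $s_1<s_2<0$ with $-\pi p_0/2+\pi\ZZ$. Let $p_0$ run through a countable dense subset of $\mathcal P$. It follows that, outside a null set, $A$ is nondecreasing on each half-line.

By \eqref{hE}, $A$ is bounded near $0$. So for some $c\ge0$ the boundary values of $A_c=\arg(\zeta^{-c}F)$ are nondecreasing on all of $\RR$. For $\eta>0$, the harmonic function $A_c(\zeta+\eta)-A_c(\zeta)$ is bounded below, again by \eqref{hE}, and has nonnegative boundary values almost everywhere. It is therefore nonnegative. Letting $\eta\to0$ shows that $F'/F-c/\zeta$ is a Pick function. Thus $d(f)=0$, and Lemma~\ref{zero} gives (i).
\end{proof}

\noindent\textbf{Remark}: Thorin's class contains all stable, gamma, Student and lognormal laws \cite{B}. By (ii), its members convolved with a Gaussian form an infinite-dimensional set of smooth signals with one extremum on which all the zero-crossing trees coincide. Also, by (ii), (S1) and (S3), the fractional derivative $(-d^2/dx^2)^{p/2}f$ of a stable density changes sign exactly $2\lceil p/2\rceil$ times for every $p>0$.

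\medskip
We now fix the order. Let $\alpha$ be a positive measure of mass $q$. The Dirichlet process with parameter $\alpha$ has a mean exactly when $\int\log(1+|s|)\,\alpha(ds)<\infty$. The law $\mu$ of this mean is called a \emph{Dirichlet mean of mass $q$}, and it satisfies the Cifarelli--Regazzini identity \cite{CR,LR}
\begin{equation}\label{cr}
\int(1-x/z)^{-q}\mu(dx)=\exp\Bigl(-\int\log(1-s/z)\,\alpha(ds)\Bigr),\qquad z\in\HH .
\end{equation}

\begin{theorem}\label{dir}
Let $f$ be a finite real measure of mass one, and let $p\ge0$. Then $\tau_p(f)=p+1$ if and only if $f$ is a Dirichlet mean of mass $p+1$.
\end{theorem}
\begin{proof}
Put $W(z)=W_p(z,0)=\Gamma(q)(-iz)^{-q}\int(1-x/z)^{-q}f(dx)$. If $f$ satisfies \eqref{cr}, the argument of $W(x+i\epsilon)$ increases monotonically by $\pi q$. Then (S1) and (S3) give $\bZ^0_p\le q$, and \eqref{least} gives $\tau_p(f)=q$.

Conversely, let $\tau_p(f)=q$. By \eqref{least}, $\bS(W_p(\cdot,t))=q$ for all $t>0$. By Lemma~\ref{factor} and \eqref{ends}, the logarithmic derivative of $W_p(\cdot,t)$ is a Pick function. Letting $t\to0$, so is $L=W'/W$. Since $W'=iW_{p+1}(\cdot,0)$, we have $iyL(iy)\to-q$ as $y\to\infty$. Hence $L=\int(s-z)^{-1}\alpha(ds)$ for a positive measure $\alpha$ of mass $q$. Integrating $L+q/z$ from $i$ to $i\infty$ and taking real parts shows that $\int\log(1+s^2)\,\alpha(ds)<\infty$. So \eqref{cr} holds with $f$ in place of $\mu$. Since $W$ determines $\hat f$, we conclude that $f=\mu$.
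\end{proof}

\noindent\textbf{Remark}: Mergny \cite{M} has recently proved that the Dirichlet means of a given mass are closed under convolution. By Theorem~\ref{dir}, the same is then true of the signals of mass one with $\tau_p=p+1$. Theorems \ref{thorin} and \ref{dir} also show that Thorin's class consists of the laws which are Dirichlet means of every mass $q\ge1$. This last fact is close to Kloster's work \cite{Kl} on products with gamma variables, and we do not claim it as new.

\section{Examples}
We first prove that the fractional orders give the gain observed experimentally in \cite{LD}, and that they do so independently of one another.

\begin{theorem}\label{indep}
Let $m$ be a function from $(0,2)$ to the nonnegative integers with finitely many discontinuities. There is a bounded, completely monotone probability density $f$ on $(0,\infty)$ with the following properties.
\begin{itemize}
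\item[(i)] For all $n\ge0$ and $t>0$, the $n$th derivative of $f*G_t$ changes sign exactly $n$ times, as it does for a Gaussian.
\item[(ii)] If $m$ is continuous at $p_0$, then $TT_{p_0+2n,0}(f)$ has at most $m(p_0)$ arches for every $n\ge0$, and exactly $m(p_0)$ arches for all large $n$.
\end{itemize}
\end{theorem}
\begin{proof}
Away from its discontinuities, $\ell\mapsto m(2\ell)$ is a finite sum of indicators of open intervals, whose endpoints are discontinuities, $0$ or $1$. Choose a continuous, piecewise linear $\varphi:[0,\infty)\to[0,1]$, equal to $0$ near $0$ and to $1$ near $\infty$, which descends once through each of these intervals and is otherwise nondecreasing. Put
\[
F(\zeta)=\exp\Bigl(-\int_0^\infty\log(1+\zeta/s)\,\varphi'(s)\,ds\Bigr).
\]
This function is continuous and zero-free on $\overline\HH$, is $O(1/|\zeta|)$ at infinity, and satisfies $\arg F(-s)=-\pi\varphi(s)$ for $s>0$. By Cauchy's formula it is the Laplace transform of
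\[
f(x)=\frac1\pi\int_0^\infty e^{-sx}|F(-s)|\sin(\pi\varphi(s))\,ds,\qquad x>0 .
\]
So $f$ is a bounded, completely monotone probability density. Every such density satisfies (i), by \cite[Theorem 1.1]{K}; see also \cite[Corollary 1.9]{KS}. Taking $V$ from the negative part of $\varphi'$ shows that $d(f)\le\int_0^1m(2\ell)\,d\ell$.

Let $p=p_0+2n$ and $e_n(\theta)=Z^0_{p,\theta}-n_{p,\theta}\ge0$. By (S2), $e_n(\theta)$ is nondecreasing in $n$. Let $\ell(\theta)$ be the fractional part of $p_0/2-\theta/\pi$. We claim that if $m$ is continuous at $2\ell(\theta)\in(0,2)$, then
\begin{equation}\label{claim}
e_n(\theta)\ge2m(2\ell(\theta))\quad\text{for all large }n .
\end{equation}

The function $F_{p,0}(\zeta)=\EE F(Y\zeta)$ is continuous on $\overline\HH$, and tends to $F$ locally uniformly there. By \eqref{post}, $W_p(z,0)$ extends continuously to $\overline\HH\setminus\{0\}$. Moreover $W_p(x,t)=\int G_t(x-z)W_p(z,0)\,dz$, the path being the real line indented above $0$. So $W_p(x,t)\to W_p(x,0)$ as $t\to0$, locally uniformly for $x>0$.

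Take $n$ large, and then $t$ small. For $q/x$ in a fixed compact subinterval of $(0,\infty)$ containing the support of $\varphi'$, the argument $\psi$ of $W_p(x,t)$ is then uniformly close to $\pi q/2-\pi\varphi(q/x)$, up to a constant multiple of $\pi$. So $\psi$ crosses one of the levels $\theta+\frac\pi2+\pi\ZZ$ downward at least $m(2\ell(\theta))$ times. By Lemma~\ref{factor} and \eqref{ends}, $\psi$ has the net increase $\pi(q+\deg R)$ and ends at $\pi q/2$ modulo $\pi$. Hence
\[
S(\cos(\psi-\theta))\ge n_{p,\theta}+\deg R+2m(2\ell(\theta)).
\]
Multiplication by $R$ removes at most $\deg R$ sign changes, and \eqref{claim} follows.

By Theorem~\ref{main}(i), the mean of $e_n$ is at most $2d(f)$, which is at most the mean of the right side of \eqref{claim}. By monotone convergence, $e_n(\theta)$ therefore increases to $2m(2\ell(\theta))$ for almost every $\theta$. Both $n_{p,\theta}$ and $m(2\ell(\theta))$ are constant near $\theta=0$, so (S3) gives $e_n(0)\le2m(p_0)$ for all $n$. Equality holds for large $n$ by \eqref{claim}. Finally, $Z^\infty_{p,0}=n_{p,0}$ by Lemma~\ref{coarse}, so the number of arches is $e_n(0)/2$.
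\end{proof}

\noindent\textbf{Remark}: Taking for $m$ the indicator of an interval shows that the density of $\mathcal P$ in Theorem~\ref{thorin} cannot be dispensed with.

\medskip
We turn to transient signals, that is, signals of compact support. Hirschman \cite{H} proved that none of them is bell-shaped.

\begin{cor}\label{trans}
\textup{(i)} If $f$ is admissible, has compact support, and is not a multiple of a single impulse, then $\tau_p(f)-p\to\infty$.

\textup{(ii)} If $f$ is a probability measure on $[a,b]$ with mean $x_0$ and variance $\sigma^2>0$, then $\tau_p(f)>p+1$ whenever $p\ge0$ and
\[
p+2>(b-x_0)(x_0-a)/\sigma^2 .
\]
For every $p\ge0$ there are beta laws for which the two sides are equal and $\tau_p(f)=p+1$.
\end{cor}
\begin{proof}
(i) Here $F$ is a real entire function of exponential type, and it has infinitely many zeros by Hadamard's theorem. In a decomposition, each zero in $\HH$ would be a zero of $Q$. Each nonzero real zero would be a zero of $Q$ or an atom of $V$ of mass at least $1$. So $d(f)=\infty$, and Theorem~\ref{main}(iii) applies.

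(ii) Suppose that $\tau_p(f)=q$, so that \eqref{cr} holds for $f$. Its left side, multiplied by $z^{-q}$, continues analytically with constant argument and without zeros across $(b,\infty)$ and $(-\infty,a)$. So $\alpha$ is carried by $[a,b]$. Expanding \eqref{cr} at infinity shows that $\alpha/q$ has mean $x_0$ and variance $(q+1)\sigma^2$. Integrating $(b-s)(s-a)\ge0$ gives $(q+1)\sigma^2\le(b-x_0)(x_0-a)$. Equality holds when $\alpha$ is carried by $\{a,b\}$, and then $f$ is a beta law.
\end{proof}

\section{Conclusion}
\noindent (a) For every admissible signal, Theorem~\ref{main} identifies what the mean size of the zero-crossing trees measures at large order. The open contours record the order of vanishing of the Fourier transform at the origin, and the arches record the defect, whenever the defect is finite.

\smallskip
\noindent (b) Reduced decompositions add under multiplication, so $d(f*g)\le d(f)+d(g)$ when $g$ is a finite measure and $f*g\neq0$. Hence smoothing by a kernel of Thorin's class never increases the defect. Taking $f=\delta$ shows that no other finite real measure of mass one has this property.

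\smallskip
\noindent (c) Among finite real measures of mass one, ordinary derivatives confuse the Gaussian with every bell-shaped signal. The fractional orders shrink this set, and what remains is exactly Thorin's class.

\smallskip
\noindent (d) Our results concern zero crossings and the number of contours. They do not describe how the arches are nested, nor the level curves $\phi=c$ with $c\ne0$. For a general signal, the counting formula is a statement about the mean over the phase.

\end{document}
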